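# Instance-Optimal Top-$k$ Selection under Continual Observation: Paying for Leaders, Not for Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private continual release of the top-$k$ items of a histogram, and of their counts, when one event may contain arbitrarily many items. For $k=1$, Cardoso and Rogers obtained error $\tilde O(\sqrt s)$ on streams that pass through a known number $s$ of well-separated phases. We give an algorithm with error $\tilde O(\inf_\gamma\{\gamma+\sqrt{\kappa_\gamma}\})$ for every stream and every $k$. Here $\kappa_\gamma$ is the fractional size of the smallest set of items that contains a $\gamma$-approximate top-$k$ at every round. The algorithm knows neither $\gamma$ nor $\kappa_\gamma$. Up to logarithmic factors, this bound implies the $\sqrt s$ bound and the later worst-case and relative-error bounds, and it can be polylogarithmic when all of these are polynomial. We prove that it is optimal, up to logarithmic factors, in a neighborhood of each stream, and we extend the algorithm to unknown domains.

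## 1 Introduction

A store that displays its best-selling products in real time reuses every purchase in all later displays. Making such a display differentially private (DP) is expensive in the worst case. Often, however, only a few products ever compete for the top, even if they trade places constantly. We show that the number of such products determines the cost of privacy.

We use the continual observation model [DNPR10, CSS11] in the form given by Cardoso and Rogers [CR22]. A stream $\omega_{1:T}$ consists of events $\omega_t\subseteq\mathcal U$, where $|\mathcal U|=d$. Events may have any size (*unrestricted $\ell_0$-sensitivity*). At each round we report $k$ items with nearly the largest counts, along with estimates of those counts. The whole output must be $\frac1{2\tau^2}$-zCDP at the event level.

The main utility theorem of [CR22] treats $k=1$. Their algorithm follows one item and replaces it when the Sparse Vector technique finds a much better one. Its error is $O(\tau\sqrt s\log^{3/2}(dT/\beta))$ with probability $1-s\beta$, provided that $s$ is known and the stream has $s$ phases, each with a clearly separated cluster of leaders. Jain, Raskhodnikova, Sivakumar and Smith [JRSS23] determined the worst-case error up to logarithms. Henzinger, Sricharan and Steiner [HSS23] reduced the logarithms when counts are small. Li, Wang and Ye [LWY26] obtained nearly tight bounds with a relative error $\zeta$.

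| | Error | Scope |
|---|---|---|
| [CR22] | $\tilde O(\tau\sqrt s)$ | $k=1$, $s$ separated phases, $s$ known |
| [JRSS23] | $\tilde O(\min\{\tau\sqrt d,(\tau^2T)^{1/3}\})$ | $k=1$, all streams |
| [HSS23] | $\tilde O(\tau\sqrt d)$ | all $k$, all streams |
| [LWY26] | $\zeta\cdot(\text{largest count})+\tilde O(\tau/\sqrt\zeta)$ | $k=1$, all streams |
| This paper | $\tilde O(\inf_\gamma\{\gamma+\tau\sqrt{\kappa_\gamma}\})$ | all $k$, all streams |

*Table 1: Error bounds for continual selection. $\tilde O$ hides logarithmic factors.*

To see the difference, take $\tau=1$ and $d=T$, and let two items take turns leading by $T^{1/3}$, switching every $2T^{1/3}$ rounds. Each earlier bound in Table 1 is then $\Omega(T^{1/3})$. Ours is polylogarithmic, because $\kappa_0\le2$. It stays so whatever the other items do, as long as none overtakes both.

Our algorithm keeps a growing pool of items and runs private counters only for them. It uses the three components of [CR22]: Sparse Vector, the Exponential Mechanism and the Binary Mechanism. These have also been combined to follow a small pool of experts in private online learning [FE26]. Potential arguments that limit the number of private selections appear in [AFKT23, LWY26], and non-private regret bounds in terms of the number of leaders appear in [GCGM13].

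The new difficulty is to keep the pool nearly as small as the best pool in hindsight. This is an online covering problem, and we borrow multiplicative weights and randomized rounding from online set cover [AAABN09, BN09]. Since the covering constraints depend on private data, we construct weights whose sensitivity does not grow with the number of updates.

Our contributions are as follows. First, Theorem 3 gives the bound in the last row of Table 1, losing a factor $O(\log^3(dT/\beta))$. In the setting of [CR22], our base algorithm also attains their exponent $3/2$ (Proposition 3.6). Second, Theorem 4 gives a matching lower bound around each stream, in the local minimax sense studied in DP by Asi and Duchi [AD20]. Third, Theorems 5 and 6 handle unknown domains, with only logarithmic dependence on the size of an event.

## 2 Preliminaries

As in [CR22], streams are fixed in advance, and two streams are neighbors if one is obtained from the other by emptying one event. An algorithm is $(\epsilon,\delta)$-DP if its output distributions $P,P'$ on any two neighbors satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all $S$. It is $\rho$-zCDP if they satisfy $D_\lambda(P\|P')\le\lambda\rho$ for all Rényi orders $\lambda>1$. We use the following known facts.

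* **zCDP** [BS16]. Parameters add under adaptive composition. An $\epsilon$-DP algorithm is $\frac{\epsilon^2}2$-zCDP. Adding $\mathrm N(0,v)$ to a statistic of sensitivity $\Delta$ is $\frac{\Delta^2}{2v}$-zCDP. A $\rho$-zCDP algorithm has KL divergence at most $\rho$ on neighbors, and is $(\epsilon(\rho,\delta'),\delta')$-DP for $\epsilon(\rho,\delta')=\rho+2\sqrt{\rho\ln(1/\delta')}$.
* **Sparse Vector** [DR14]. Add $\mathrm{Lap}(2b)$ to a threshold and independent $\mathrm{Lap}(4b)$ to each query in a sequence of sensitivity-1 queries. Reporting the index of the first noisy query above the noisy threshold is $\frac1b$-DP.
* **Binary Mechanism** ([CSS11], with Gaussian noise as in [CR22]). At noise level $b$, it releases all running counts of one item with $\frac1{2b^2}$-zCDP. Its errors are data-independent centered Gaussians of variance at most $(\lfloor\log_2T\rfloor+1)^2b^2$.

Let $\mathcal U=[d]$ and $1\le k\le d$. Write $h_t^u$ for the count of $u$ in $\omega_{1:t}$, and $h_t^{(k)}$ for the $k$th largest count. If the output at round $t$ is a $k$-set $\mathcal D_t$ with estimates $\hat h_t^u$, its error is

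$$
\mathrm{err}_t=\max\Big\{\max_{u\in\mathcal D_t}|\hat h_t^u-h_t^u|,\ \ \max_{v\notin\mathcal D_t}h_t^v-\min_{u\in\mathcal D_t}h_t^u\Big\},\qquad \mathrm{Err}=\max_t\mathrm{err}_t .
$$

For $k=1$, the error measure of [CR22] is at most $2\,\mathrm{Err}$.

Define the *gap* $g_t^u=h_t^{(k)}-h_t^u$. Adding $r$ events raises every count, and hence every order statistic, by an amount in $[0,r]$. Therefore

$$
\text{adding $r$ events changes each gap by at most } r. \tag{1}
$$

For $\gamma\ge0$, the items that are clearly in the top $k$, and those that are at least nearly in it, form the sets

$$
H_t(\gamma)=\{u:g_t^u<-\gamma\},\qquad S_t(\gamma)=\{u:g_t^u\le\gamma\}.
$$

Any true top-$k$ set $K_t$ satisfies $H_t(\gamma)\subsetneq K_t\subseteq S_t(\gamma)$. For a vector $x$, write $x(A)=\sum_{u\in A}x_u$.

**Definition 2.1.** A *$\gamma$-cover* of a stream is a vector $x\in[0,1]^d$ such that, at every round $t$, $x=1$ on $H_t(\gamma)$ and $x(S_t(\gamma))\ge k$. The *cover number* $\kappa_\gamma(\omega)$ is the least value of $x(\mathcal U)$ over all $\gamma$-covers. We set

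$$
\alpha^*(\omega)=\inf_{\gamma\ge0}\big\{\gamma+\tau\sqrt{\kappa_\gamma(\omega)}\big\}.
$$

We have $k\le\kappa_\gamma\le|\bigcup_tK_t|$. Moreover, $\kappa_\gamma(\omega_{1:t})$ is nonincreasing in $\gamma$ and nondecreasing in $t$. For $k=1$, any set that always contains an item within $\gamma$ of the maximum gives a $\gamma$-cover.

## 3 Unrestricted $\ell_0$-sensitivity, Known Domain

We first describe an algorithm with an integer capacity $N\ge k$, and later remove this parameter. For a failure probability $\beta\in(0,1)$, put

$$
L=2\ln(8dT/\beta)\ge4,\qquad b=\tau\sqrt{7N},\qquad\sigma=3b\sqrt L,\qquad a=\sigma L .
$$

Given a pool $C\subsetneq\mathcal U$, let $h_t^{(k)}(C)$ be its $k$th largest count, and let

$$
q_t(C)=\max_{v\notin C}h_t^v-h_t^{(k)}(C).
$$

This query has sensitivity 1, for the same reason as in (1). When it is large, the algorithm raises an *alarm* and enlarges the pool.

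Adding a current leader at each alarm is not enough. One item may share the lead forever while large groups of decoys draw level and then fall back. The Exponential Mechanism would almost always choose a decoy. We therefore also draw an item with a preference for those that were near the top at earlier alarms.

Let alarm $j$ occur at round $t_j$, with pool $C_j$. It will produce a step size $\eta_j>0$. Let $\Theta$ be $a$ plus an exponential random variable of mean $\sigma$. For $u\notin C_j$, define

$$
M_j(u,\theta)=\prod_{i<j:\ g_{t_i}^u\le\theta}(1+\eta_i),\qquad
W_j(u)=\frac1d\,\mathbb E_\Theta\Big[\mathbf 1\{g_{t_j}^u\le\Theta\}\min\{M_j(u,\Theta),e^L\}\Big].
$$

Each $W_j(u)$ is positive. It is the expectation of a step function, so it can be computed in polynomial time. Set $Z_j=\sum_{u\notin C_j}W_j(u)$ and $p_j(u)=W_j(u)/Z_j$, with $p_j=0$ on $C_j$.

**Algorithm 1: $\texttt{pool}(N,\tau)$; continually return the top $k$.**

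1. Set $C=[k]$ and $j=1$, and draw $\nu\sim\mathrm{Lap}(2b)$. Let $\hat h^u_{1:T}$, for $u\in\mathcal U$, denote independent Binary Mechanisms of noise level $b$.
2. At each round $t$, while $C\ne\mathcal U$ and $q_t(C)+\mathrm{Lap}(4b)>5a+\nu$ (with fresh noise in each test), raise an alarm:
   * Set $t_j=t$ and $C_j=C$.
   * Draw $u_j\notin C_j$ with probability proportional to $\exp(h_t^{u_j}/b)$.
   * Draw $v_j\sim p_j$.
   * Set $\eta_j=e^{\xi_j}/(2Z_j)$, where $\xi_j\sim\mathrm N(0,\frac1{9L})$.
   * Add $u_j$ and $v_j$ to $C$. If $j=N$, halt permanently. Otherwise increment $j$ and redraw $\nu$.
3. End round $t$ by reporting the $k$ items of $C$ with the largest $\hat h_t^u$, together with these values.

Every alarm enlarges the pool, so there are fewer than $d$ alarms. In particular, the algorithm never halts if $N\ge d$.

**Algorithm 2: $\texttt{adaPool}(\tau)$; no capacity parameter.** Let $I=\lceil\log_2(d/k)\rceil+1$. Run independent copies $\texttt{pool}(2^ik,\tau\sqrt I)$ for $0\le i<I$. At each round, report the output of the first copy that has not halted.

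### 3.1 Privacy Analysis

One event can affect every factor of $M_j$. A single shift of $\Theta$ absorbs all these changes, just as a shift of the threshold does in the analysis of Sparse Vector.

**Lemma 3.1.** Fix $t_1,\dots,t_j$, $C_j$ and $\eta_1,\dots,\eta_{j-1}$. The weights $W_j,W_j'$ computed from two neighboring streams satisfy $W_j(u)\le e^{1/\sigma}W_j'(u)$ for all $u\notin C_j$.

*Proof.* Let $F(\theta)$ and $\tilde F(\theta)$ be the expressions inside the two expectations. By (1), a gap that is at most $\theta$ in the first stream is at most $\theta+1$ in the second. All $\eta_i$ are positive, so $F(\theta)\le\tilde F(\theta+1)$. The density of $\Theta+1$ is at most $e^{1/\sigma}$ times that of $\Theta$. Hence $\mathbb EF(\Theta)\le e^{1/\sigma}\,\mathbb E\tilde F(\Theta)$. ∎

**Theorem 1.** Both $\texttt{pool}(N,\tau)$ and $\texttt{adaPool}(\tau)$ are $\frac1{2\tau^2}$-zCDP, even if all halting times are published.

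*Proof.* Consider releasing the entire sequence $(t_j,u_j,v_j,\eta_j)_j$, which does not depend on the counters. Given what precedes it, each of the following steps is $\frac1{2b^2}$-zCDP.

* Finding the next alarm, or finding that there is none, is one run of Sparse Vector.
* Drawing $u_j$ is $\frac1b$-DP, because an added event multiplies each weight and their sum by factors in $[1,e^{1/b}]$.
* Drawing $v_j$ is $\frac2\sigma$-DP by Lemma 3.1, and $\frac2\sigma\le\frac1b$.
* The value $\ln(2\eta_j)=-\ln Z_j+\xi_j$ is a Gaussian mechanism. Its sensitivity is $1/\sigma$ by Lemma 3.1, so it costs $\frac{9L}{2\sigma^2}=\frac1{2b^2}$.

Each step occurs at most $N$ times. Next release the complete counters of the at most $k+2N\le3N$ items in the final pool. The total cost is at most $\frac{7N}{2b^2}=\frac1{2\tau^2}$, and the output of $\texttt{pool}$ is a function of what has been released. Composing the $I$ copies gives the claim for $\texttt{adaPool}$. ∎

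### 3.2 Utility Analysis

We begin by bounding the noise.

**Lemma 3.2.** Except with probability $8dTe^{-L}$, a run of $\texttt{pool}$ has all of the following properties.

1. Each test that raises an alarm has $q_t(C)>4a$, and each other test has $q_t(C)\le6a$.
2. Each $u_j$ has count within $a$ of the largest count outside $C_j$.
3. Each step size satisfies $\frac1{4Z_j}\le\eta_j\le\frac1{Z_j}$.
4. $|\hat h_t^u-h_t^u|\le a/2$ for all $u$ and $t$.

In that case every output has $\mathrm{err}_t\le7a$.

*Proof.* There are at most $T+2d$ Laplace variables. Each exceeds $L$ times its scale in absolute value with probability $e^{-L}$. Property 1 follows since $6bL\le a$. At each alarm, property 2 fails with probability at most $de^{-a/b}\le e^{-L}$, and property 3 with probability $\Pr[|\xi_j|>\ln2]\le2e^{-L}$. A counter error has variance at most $L^2b^2$, so it exceeds $a/2$ in absolute value with probability at most $2e^{-9L/8}$. The total is at most $(T+5d+2dT)e^{-L}\le8dTe^{-L}$.

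Now let $u\in\mathcal D_t$. Property 4 gives $h_t^u\ge h_t^{(k)}(C)-a$, and also $h_t^v\le h_t^u+a$ for $v\in C\setminus\mathcal D_t$. For $v\notin C$, property 1 gives $h_t^v\le h_t^{(k)}(C)+6a\le h_t^u+7a$. ∎

Next, a set cannot receive much sampling probability unless many of its items join the pool.

**Lemma 3.3.** Fix $A\subseteq\mathcal U$. Except with probability $e^{-L}$, for every $j$,

$$
\sum_{i\le j}p_i(A)\le2|A\cap C_{j+1}|+2L,
$$

where $C_{j+1}$ is the pool after alarm $j$.

*Proof.* Given the past, $\mathbb E[e^{-\mathbf 1\{v_i\in A\}}]=1-(1-e^{-1})p_i(A)\le e^{-p_i(A)/2}$. Hence

$$
\exp\sum_{i\le j}\Big(\tfrac12p_i(A)-\mathbf 1\{v_i\in A\}\Big),
$$

held constant after the last alarm, is a nonnegative supermartingale starting at 1. By Ville's inequality it ever exceeds $e^L$ with probability at most $e^{-L}$. Finally, $v_1,\dots,v_j$ are distinct members of $C_{j+1}$. ∎

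The central step compares the number of alarms with the cover number.

**Lemma 3.4.** Fix a round $t^*$ and let $\kappa=\kappa_a(\omega_{1:t^*})$. Except with probability $11dTe^{-L}$, the properties of Lemma 3.2 hold and at most $27\kappa L^2$ alarms occur in rounds $1,\dots,t^*$.

*Proof.* Fix an $a$-cover $x$ of $\omega_{1:t^*}$ with $x(\mathcal U)=\kappa$. Define

$$
\Gamma=\{u:x_u\ge\tfrac12\},\qquad\Lambda_t=S_t(2a)\setminus\Gamma .
$$

These sets depend only on the stream, and $|\Gamma|\le2\kappa$. Apply Lemma 3.3 to $\Gamma$, to every $\Lambda_t$ and to every singleton, which makes at most $3dT$ sets. Assume these conclusions and those of Lemma 3.2. We consider only alarms up to round $t^*$.

*Step 1: the weights stay small.* Let $\bar W_j(u)=\frac1d\mathbb E\min\{M_j(u,\Theta),e^L\}$, so that $\bar W_1(u)=1/d$. As long as $u$ is outside the pool, property 3 gives

$$
\bar W_{i+1}(u)\le\bar W_i(u)+\eta_iW_i(u)\le\bar W_i(u)+p_i(u).
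$$

Thus, for $u\notin C_j$,

$$
W_j(u)\le\bar W_j(u)\le\frac1d+\sum_{i<j}p_i(u). \tag{2}
$$

The last sum is at most $2L$, by Lemma 3.3 for $\{u\}$. Since $\Theta\ge a$ and $M_j(u,\cdot)$ is nondecreasing, we get $\min\{M_j(u,a),e^L\}\le1+2dL$. On the other hand, $e^L=e^{L/2}e^{L/2}\ge8dL$. Therefore

$$
\ln M_j(u,a)<L\qquad\text{for }u\notin C_j. \tag{3}
$$

Also, $\Pr[\Theta\ge2a]=e^{-L}$ gives

$$
W_j(u)\le1/d\qquad\text{for }u\notin C_j\cup S_{t_j}(2a). \tag{4}
$$

*Step 2: two kinds of alarms are rare.* Suppose some $v\notin C_j$ has $g_{t_j}^v<-2a$. By property 2, $u_j\in H_{t_j}(a)$, so $x_{u_j}=1$. The $u_j$ are distinct, so there are at most $\kappa$ such alarms.

Next, $\sum_jp_j(\Gamma)\le4\kappa+2L$. So at most $8\kappa+4L$ alarms have $p_j(\Gamma)>\frac12$.

Call all remaining alarms *regular*.

*Step 3: a regular alarm takes a large step.* Let $j$ be regular, and put $t=t_j$ and $R_j=x(S_t(a)\setminus C_j)$. All counts outside $C_j$ are at most $h_t^{(k)}+2a$, while $q_t(C_j)>4a$. So $h_t^{(k)}(C_j)<h_t^{(k)}-2a$, that is, $|S_t(2a)\cap C_j|\le k-1$. Since $x(S_t(a))\ge k$,

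$$
R_j\ \ge\ k-x(S_t(2a)\cap C_j)\ \ge\ 1+\sum_{u\in S_t(2a)\cap C_j}(1-x_u)\ \ge\ 1+\tfrac12|\Lambda_t\cap C_j| .
$$

At least half of $Z_j$ comes from items outside $\Gamma$. Use (2) for those in $\Lambda_t$ and (4) for the rest, and then apply Lemma 3.3:

$$
\tfrac12Z_j\le1+\sum_{i<j}p_i(\Lambda_t)\le1+2L+2|\Lambda_t\cap C_j|\le2L+4R_j\le3LR_j .
$$

By property 3, $\eta_j\ge\frac1{24LR_j}$. The inequality $\ln(1+y)\ge\frac y{1+y}$ now gives

$$
\frac1{R_j}\le25L\ln(1+\eta_j). \tag{5}
$$

*Step 4: counting regular alarms.* Let $J_u$ be the set of regular alarms $j$ with $u\in S_{t_j}(a)\setminus C_j$. If $J_u$ is nonempty, let $j^*$ be its last element. Every earlier $j\in J_u$ contributes the factor $1+\eta_j$ to $M_{j^*}(u,a)$. By (5), (3) and $R_{j^*}\ge1$,

$$
\sum_{j\in J_u}\frac1{R_j}\le25L\ln M_{j^*}(u,a)+1\le25L^2+1 .
$$

The number of regular alarms is therefore

$$
\sum_{j\text{ regular}}\frac{x(S_{t_j}(a)\setminus C_j)}{R_j}=\sum_ux_u\sum_{j\in J_u}\frac1{R_j}\le\kappa(25L^2+1).
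$$

Together with Step 2, this gives at most $25\kappa L^2+10\kappa+4L\le27\kappa L^2$ alarms. ∎

**Theorem 2.** On every stream, $\texttt{pool}(N,\tau)$ satisfies the following with probability at least $1-\frac\beta{5d}$. The properties of Lemma 3.2 hold, so each output has error at most $7a=O(\tau\sqrt NL^{3/2})$. Moreover, the algorithm completes every round $t$ with $28L^2\kappa_a(\omega_{1:t})\le N$.

*Proof.* Apply Lemma 3.4 to the last such round, or Lemma 3.2 if there is none. The failure probability is at most $11dTe^{-L}\le\frac\beta{5d}$. ∎

Our main result follows by applying this to each copy in $\texttt{adaPool}$.

**Theorem 3 (main).** The algorithm $\texttt{adaPool}(\tau)$ is $\frac1{2\tau^2}$-zCDP. For every $k$ and every stream, with probability at least $1-\beta$, simultaneously for all $t\in[T]$ and all $\gamma\ge0$,

$$
\mathrm{err}_t\le\max\Big\{10\gamma,\ \ 420\,\tau L^3\sqrt{\kappa_\gamma(\omega_{1:t})}\Big\}. \tag{6}
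$$

In particular, $\mathrm{Err}=O\big(\alpha^*(\omega)\log^3(dT/\beta)\big)$.

*Proof.* Privacy is Theorem 1. Since $I\le2d$, the conclusion of Theorem 2 holds for all copies with probability at least $1-\beta$. Copy $i$ has capacity $N_i=2^ik$. Since $I\le L$, its parameter $a$ satisfies $a_i\le3\tau L^2\sqrt{7N_i}$.

Let copy $i$ be used at round $t$, so that $\mathrm{err}_t\le7a_i$. If $i=0$, then (6) follows from $N_0=k\le\kappa_\gamma$. Otherwise copy $i-1$ has halted, so $N_{i-1}<28L^2\kappa_{a_{i-1}}(\omega_{1:t})$. Either $a_{i-1}<\gamma$, or else $\kappa_{a_{i-1}}\le\kappa_\gamma$ and hence $a_{i-1}\le42\tau L^3\sqrt{\kappa_\gamma(\omega_{1:t})}$. In both cases (6) follows from $7a_i=7\sqrt2\,a_{i-1}\le10a_{i-1}$. ∎

### 3.3 Revisiting Earlier Bounds

One run of $\texttt{adaPool}$ attains all the rates of Table 1, though with larger logarithmic factors.

**Corollary 3.5.** On the event of Theorem 3, the following hold at every round $t$.

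1. $\mathrm{err}_t=O(\tau\sqrt mL^3)$, where $m\le d$ is the number of distinct items that have been in the top $k$, under any tie-breaking.
2. $\mathrm{err}_t=O\big((k\tau^2t)^{1/3}L^2+\tau\sqrt kL^3\big)$.
3. If $k=1$, then $\mathrm{err}_t\le\zeta h_t^{(1)}+O(\tau L^3/\sqrt\zeta)$ for all $\zeta\in(0,1]$.
4. If $k=1$ and some sequence of items with $s$ switches stays within $\gamma$ of the maximum, then $\mathrm{err}_t=O(\gamma+\tau\sqrt{s+1}\,L^3)$.

*Proof.* Parts 1 and 4 follow from $\kappa_0\le m$ and $\kappa_\gamma\le s+1$.

For part 2, (1) shows that a true top-$k$ set satisfies the cover constraints for the next $\lfloor\gamma\rfloor$ rounds. Hence $\kappa_\gamma\le k(1+t/\gamma)$. Take $\gamma=(k\tau^2t)^{1/3}L^2$.

For part 3, keep a leader until it trails by more than $\gamma$, and then replace it by a current leader. The maximum grows by more than $\gamma$ between selections, so $\kappa_\gamma\le1+h_t^{(1)}/\gamma$. Take $\gamma=\zeta h_t^{(1)}/10$, or use $\kappa_0=1$ if $h_t^{(1)}=0$. ∎

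In the setting of [CR22], no logarithms are lost. Their assumption has $k=1$ and parameters $\alpha_1<\alpha_2<\alpha_3$. It provides possibly overlapping intervals $B_0,A_1,B_1,\dots,A_s,B_s$, which occur in this order and cover $[T]$, and clusters $G_1,\dots,G_s$, such that:

* during $B_0$, all counts are within $\alpha_2$ of each other;
* $S_t(\alpha_1)=G_\ell$ for $t\in A_\ell$, and $G_\ell\subseteq S_t(\alpha_2)$ for $t\in B_\ell$;
* at some round of $A_\ell$, every item of $G_\ell$ leads every item outside it by at least $\alpha_3$.

The parameter ranges below agree with theirs up to constants.

**Proposition 3.6.** Let $N=s+1$. Suppose the assumption holds with $\alpha_1\ge b\ln(2d^2/\beta)$, $\alpha_2\le4a$ and $\alpha_3>6a$. Then, with probability at least $1-\beta$, $\texttt{pool}(N,\tau)$ never halts and has $\mathrm{Err}=O(\tau\sqrt{s+1}\log^{3/2}(dT/\beta))$.

*Proof.* With probability at least $1-\beta$, the properties of Lemma 3.2 hold and each $u_j$ is within $\alpha_1$ of the best count outside $C_j$. At an alarm $q_t(C)>4a$, so the leader is outside the pool and $u_j\in S_t(\alpha_1)$.

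No alarm occurs in $B_0$, since $q_t\le\alpha_2$ there. For the same reason, an alarm in $A_\ell\cup B_\ell$ requires the pool to miss $G_\ell$. The pool meets $G_\ell$ by the end of $A_\ell$, since otherwise some round would end with $q_t\ge\alpha_3>6a$. So the alarm lies in $A_\ell$, and it is the one that first brings an item of $G_\ell$ into the pool. There are thus at most $s$ alarms, and the error is at most $7a$. ∎

## 4 A Lower Bound around Each Stream

No lower bound can hold at a single stream, since an algorithm may have the answers for that stream built in. We show that, near any stream $\omega$, every private algorithm must make an error of order $\alpha^*(\omega)$.

The lower bound of [JRSS23] places private data first, and then designs a stream that brings each item to the top in turn. Here the rest of the stream is given to us, so we must find many items that it can be made to bring to the top. For $k=1$, the next lemma is closely related to the theorem of [HLNT18] that the fractional domination number of a digraph is at most twice its independence number. For general $k$ we use Brouwer's theorem, which has also been applied to domination problems in [CN26].

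**Lemma 4.1.** For every stream and every $\gamma>0$, there are a set $P$ with $|P|\ge\kappa_\gamma/5$, a number $c\in\{0,2\gamma\}$ and rounds $(t_u)_{u\in P}$ with the following property. Let $z$ be any vector that vanishes outside $P$ and has entries in $[c,c+\gamma/2]$ on $P$. Then, for each $u\in P$, at most $k-1$ items $v\ne u$ satisfy

$$
h_{t_u}^v+z_v\ \ge\ h_{t_u}^u+z_u-\gamma/2. \tag{7}
$$

*Proof.* Write $H_t,S_t$ for $H_t(\gamma),S_t(\gamma)$, and fix true top-$k$ sets $K_t$. Let $D=\bigcup_tH_t$ and $V=(\bigcup_tK_t)\setminus D$.

*Case 1: $|D|\ge\kappa_\gamma/5$.* Take $P=D$ and $c=0$, and choose $t_u$ with $u\in H_{t_u}$. Then (7) implies $h_{t_u}^v\ge h_{t_u}^u-\gamma>h_{t_u}^{(k)}$, which holds for at most $k-1$ items.

*Case 2: $|D|<\kappa_\gamma/5$.* Extend each $y\in[0,1]^V$ by 1 on $D$ and by 0 elsewhere. For $u\in V$, put

$$
\psi_u(y)=\max_{t:\,u\in K_t}\big(k-y(S_t)\big).
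$$

The map that sends each $y_u$ to $y_u+\psi_u(y)$, clipped to $[0,1]$, is continuous. By Brouwer's theorem it has a fixed point $y$. At this point, $y_u<1$ implies $\psi_u(y)\le0$, and $y_u>0$ implies $\psi_u(y)\ge0$.

The vector $y$ is a $\gamma$-cover. Indeed, at each round either $y=1$ on all of $K_t$, or some $u\in K_t\cap V$ has $y_u<1$. In both cases $y(S_t)\ge k$. Hence $y(V)\ge4\kappa_\gamma/5$.

For each $u\in V$ with $y_u>0$, choose $t_u$ with $u\in K_{t_u}$ and $y(S_{t_u})\le k$. Let $E_u=S_{t_u}\setminus H_{t_u}$ and $k_u=k-|H_{t_u}|\ge1$, so that $y(E_u)\le k_u$. Form $Q\subseteq V$ by including each $u$ independently with probability $y_u/2$, and let

$$
P=\{u\in Q:\ |(Q\cap E_u)\setminus\{u\}|\le k_u-1\}.
$$

By independence and Markov's inequality, $\Pr[u\in P]\ge y_u/4$. Fix an outcome with $|P|\ge y(V)/4\ge\kappa_\gamma/5$, and take $c=2\gamma$.

For $u\in P$, the right side of (7) is at least $h_{t_u}^{(k)}+\frac32\gamma$. So if $v\notin P$ satisfies (7), then $v\in H_{t_u}$. If $v\in P$ satisfies it, then $z_v\le\frac52\gamma$ gives $v\in S_{t_u}$. As $P\cap D=\emptyset$, this means $v\in Q\cap E_u$. In total there are at most $|H_{t_u}|+k_u-1=k-1$ such items $v\neq u$. ∎

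We combine this lemma with the fingerprinting method [BUV14, BSU17], and include the standard calculation.

**Theorem 4.** Let $\omega$ be any stream, and let $n$ be an integer with $1\le n\le\min\{T/5,\ \alpha^*(\omega)/34\}$. Let $\mathcal M$ be either $\frac1{2\tau^2}$-zCDP, or $(\frac1\tau,\delta)$-DP with $\tau\ge1$ and $\delta\le\frac1{48n}$. Then there is a stream $\omega'$, agreeing with $\omega$ after round $5n$, on which $\mathcal M$ has

$$
\Pr[\mathrm{Err}>n/24]>1/24 .
$$

This holds even if $\mathcal M$ is designed for $\omega$ and sees its whole input in advance.

*Proof.* Let $\omega^0$ be $\omega$ with its first $5n$ events emptied. By (1), $\kappa_{7n}(\omega)\le\kappa_{2n}(\omega^0)$. Hence $\tau\sqrt{\kappa_{2n}(\omega^0)}\ge\alpha^*(\omega)-7n\ge27n$. Apply Lemma 4.1 to $\omega^0$ with $\gamma=2n$, and put $m=|P|$. Then

$$
\tau\sqrt m\ge27n/\sqrt5>12n. \tag{8}
$$

The first $5n$ histograms of $\omega^0$ coincide, so we may take all $t_u\ge5n$.

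*A random stream.* Independently for each $u\in P$, draw $\mu_u$ uniformly from $[0,1]$, and then draw $X_{1u},\dots,X_{nu}$ i.i.d. from $\mathrm{Bernoulli}(\mu_u)$. Let $\bar X_u$ be their mean. In $\omega^0$, replace event $i\le n$ by $\{u:X_{iu}=1\}$, and replace each of the next $c\le4n$ events by $P$. From round $5n$ on, this adds $z_u=c+n\bar X_u$ to the count of each $u\in P$.

Suppose the theorem fails, and run $\mathcal M$ on this stream. If $\mathrm{Err}\le n/24$, then each $u\in P$ is reported at round $t_u$. Otherwise, by Lemma 4.1, some reported item would trail $u$ by more than $n$.

To define $f_u$, take the count reported for $u$ at round $t_u$, subtract $c$ and the count of $u$ in $\omega^0_{1:t_u}$, divide by $n$, and clip to $[0,1]$. Put $f_u=0$ if $u$ is not reported. Then $\mathbb E|f_u-\bar X_u|\le\frac1{24}+\frac1{24}=\frac1{12}$. Let

$$
Y_i=\sum_{u\in P}f_u\,(X_{iu}-\mu_u).
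$$

*Accuracy makes these correlations large.* The polynomial $\phi(\mu)=\mathbb E[f_u\mid\mu_u=\mu]$ satisfies

$$
\mu(1-\mu)\phi'(\mu)=\mathbb E\Big[f_u\sum_i(X_{iu}-\mu)\ \Big|\ \mu_u=\mu\Big].
$$

Integrating by parts gives

$$
\mathbb E\Big[f_u\sum_i(X_{iu}-\mu_u)\Big]=\mathbb E[(2\mu_u-1)f_u]\ge\mathbb E[(2\mu_u-1)\bar X_u]-\tfrac1{12}=\tfrac1{12}.
$$

Hence $\sum_i\mathbb EY_i\ge m/12$.

*Privacy makes them small.* Define $Y_i'$ like $Y_i$, but compute $f$ from a run in which event $i$ is emptied. Given $\mu$ and that run, $Y_i'$ is a sum of $m$ independent centered variables, each ranging over an interval of length at most 1. So $\mathbb EY_i'=0$ and $\mathbb E(Y_i')^2\le\sum_u\mathbb E[\mu_u(1-\mu_u)]=m/6$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y_i'}\le e^{\lambda^2m/8}$.

Under zCDP, the two joint laws of $(\mu,X,f)$ have KL divergence at most $\frac1{2\tau^2}$. The Donsker–Varadhan inequality gives $\lambda\,\mathbb EY_i\le\frac1{2\tau^2}+\frac{\lambda^2m}8$. Taking $\lambda=\frac2{\tau\sqrt m}$ yields $\mathbb EY_i\le\frac{\sqrt m}{2\tau}$.

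Under $(\epsilon,\delta)$-DP with $\epsilon=1/\tau\le1$, integrate tail probabilities over $[0,m]$. The positive and negative parts then satisfy

$$
\mathbb EY_i^+\le e^\epsilon\,\mathbb E(Y_i')^++\delta m,\qquad\mathbb EY_i^-\ge e^{-\epsilon}\,\mathbb E(Y_i')^--\delta m .
$$

Since $\mathbb E(Y_i')^+=\mathbb E(Y_i')^-\le\frac12\sqrt{m/6}$ and $\sinh\epsilon\le1.2\,\epsilon$, we obtain

$$
\mathbb EY_i\le\sinh(\epsilon)\sqrt{m/6}+2\delta m\le\frac{\sqrt m}{2\tau}+\frac m{24n}.
$$

In both cases $\frac m{12}\le\frac{n\sqrt m}{2\tau}+\frac m{24}$. This says $\tau\sqrt m\le12n$, contradicting (8). ∎

Suppose $34\le\alpha^*(\omega)\le T$, and take $n=\lfloor\alpha^*(\omega)/34\rfloor$. By (1), every stream $\omega'$ that agrees with $\omega$ after round $5n$ has $\alpha^*(\omega')\le\alpha^*(\omega)+10n\le2\alpha^*(\omega)$. So $\texttt{adaPool}$ has error $O(L^3\alpha^*(\omega))$ on each stream of this neighborhood, while every private algorithm has error $\Omega(\alpha^*(\omega))$ on at least one of them.

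Some logarithmic factor in Theorem 3 is unavoidable. For $d=k=1$ we have $\alpha^*=\tau$, whereas continual counting at constant privacy parameters requires expected maximum error $\Omega(\log^{3/2}T)$ [BDL26, HL26].

## 5 Unrestricted $\ell_0$-sensitivity, Unknown Domain

Now the algorithm learns a label only when it occurs. We assume a public bound $d\ge k$ on the number of distinct labels. This bound enters only through logarithms, so it can be very loose. For example, it is enforced by emptying all events with more than $\Delta_0$ items and taking $d=k+\Delta_0T$. By comparison, the unknown-domain counter of [CR22] needs noise proportional to $\sqrt{\Delta_0}$ at a fixed privacy level.

Rare labels cannot be published, so an output may have fewer than $k$ items. In $\mathrm{err}_t$ we treat each empty slot as an item of count zero. Cover numbers are computed after padding the domain to size $d$ with items that never occur.

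**Algorithm 3: $\texttt{unkPool}(\tau,\delta)$.**

1. When a label first occurs, assign it a uniformly random unused index in $[d]$.
2. Run $\texttt{adaPool}(\tau)$ on the indices, with $\beta=\delta$.
3. When copy $i$ is in use, keep each reported index that has been assigned and whose noisy count exceeds $1+a_i/2$. Publish its label and noisy count.

### 5.1 Privacy Analysis

We use the split into good and bad outcomes from [DR19, CR22].

**Theorem 5.** For every $\delta'\in(0,1)$, $\texttt{unkPool}(\tau,\delta)$ is $\big(\epsilon(\frac1{2\tau^2},\delta'),\ \delta+\delta'\big)$-DP.

*Proof.* Let $\omega'$ be $\omega$ with one event emptied. Both index assignments can be generated from one uniformly random injection $\pi$ of the labels of $\omega$ into $[d]$. Fix $\pi$, so that the two index streams are neighbors. Let the *transcript* consist of the outputs of $\texttt{adaPool}$ and the copy used at each round. By Theorem 1, the transcript is $(\epsilon,\delta')$-DP for the stated $\epsilon$.

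Call a transcript *good* if, at each round, every reported index above the threshold has positive count in $\pi(\omega')$. An index with count zero there has count at most 1 in both streams. So, by property 4 of Lemma 3.2 for all copies, the transcript is good with probability at least $1-\delta$ under either stream.

On good transcripts, the published output is the same function $\Psi$ of the transcript for both streams. Hence, for any set $S$,

$$
\Pr_\omega[\text{output}\in S]\le\Pr_\omega[\text{good},\Psi\in S]+\delta\le e^\epsilon\Pr_{\omega'}[\text{good},\Psi\in S]+\delta'+\delta\le e^\epsilon\Pr_{\omega'}[\text{output}\in S]+\delta'+\delta .
$$

The same holds with $\omega$ and $\omega'$ exchanged. Averaging over $\pi$ completes the proof. ∎

### 5.2 Utility Analysis

**Theorem 6.** With probability at least $1-\delta$, for all $t$ and all $\gamma\ge0$, $\texttt{unkPool}(\tau,\delta)$ has

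$$
\mathrm{err}_t\le1+O\Big(\gamma+\tau\sqrt{\kappa_\gamma(\omega_{1:t})}\,\log^3(dT/\delta)\Big).
$$

*Proof.* Fix the index assignment, which does not affect cover numbers, and assume the event in the proof of Theorem 3. That proof bounds $7a_i$ by the right side of (6). If nothing is withheld, the error is at most $7a_i$. Otherwise, each withheld index has count at most $1+a_i$. Every unpublished item then has count at most $1+8a_i$, which bounds the error. ∎

## 6 Conclusion

Up to logarithmic factors, the local difficulty of private continual top-$k$ selection is $\inf_\gamma\{\gamma+\tau\sqrt{\kappa_\gamma}\}$, and one algorithm attains it on every stream. The cost depends on how many items are needed to cover the top, however often they trade places.

Two questions remain. The best exponent of the logarithm in Theorem 3 lies between $3/2$ and $3$, and we do not know its value. Also, our algorithms read only aggregated histograms, but they store the histogram at each alarm. We do not know whether the same guarantee is possible in the stricter model of [CR22], where only the current histogram is available.
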